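# Online Regression with Partial Information: The Minimax Exponent for Given Online and Statistical Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression in which each example is seen through one of $K$ observation functions, chosen by the learner. If the hypothesis space admits regret $T^q$ under full information, a theorem of Ito et al. gives regret $O(K^{\frac{1-q}{3-2q}}T^{\frac{2-q}{3-2q}})$, and corralling methods give $\tilde O(K^{1-q}T^q)$ for $q\ge 1/2$. We improve both bounds by a polynomial factor whenever the ordinary Rademacher complexity of the losses grows as $T^r$ with $1/2\le r<q$. For all $1/2\le r\le q<1$ and $K\le T$, we determine the worst-case minimax regret up to logarithmic factors. It is the supremum of an explicit infinite sequence of monomials in $K$ and $T$. In particular, the full-information rate $T^q$ remains attainable up to $K=T^{q(q-r)/(1-r)}$, and this exponent is sharp. The upper bound holds for every bounded loss and every input sequence fixed in advance.

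## 1 Introduction

**Motivation** Ito et al. [10] introduced a general model of prediction from limited measurements. In each of $T$ rounds, the learner picks one of $K$ observation functions and predicts a label from its output. The benchmark is the best pair of an observation function and a hypothesis. Their main theorem converts an online learner with regret $O(T^q)$ into an algorithm with regret $O(K^{\frac{1-q}{3-2q}}T^{\frac{2-q}{3-2q}})$. For $q\ge1/2$, corralling [1] lowers this to $\tilde O(K^{1-q}T^q)$, which is the cost of training $K$ online learners on $T/K$ examples each.

Deciding in hindsight whether an observation function was useful is a statistical task, and it can be much easier than predicting online. If the statistical error on $n$ examples is $n^r$, one might hope for regret $T^q+K^{1-r}T^r$. However, the learner must make a prediction on every example that it samples, so the two rates interact. We determine how they interact.

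**Contributions** For $1/2\le r\le q<1$, put $p=\frac1{1-r}$ and $P=\frac1{1-q}$. Let $A_{-1}=0$ and $A_m=pA_{m-1}+P+(P-p)m$ for $m\ge0$. Define

$$\mathcal R(K,T)=\sup_{m\ge0}\;K^{A_{m-1}/A_m}\,T^{\,1-(1+A_{m-1})/A_m}. \tag{1}$$

Our first result is an algorithm with regret $\tilde O(\mathcal R(K,T))$ for every problem with online rate $n^q$ and statistical rate $n^r$ (Theorem 3 and Corollary 4). Our second is a matching lower bound for the absolute loss (Theorem 9). The rate has the following properties, verified in Sec. 3.4.

- If $r=q$, it equals $K^{1-q}T^q$. Thus any polynomial improvement of that bound must use information beyond $q$.
- If $r<q$ and $K=T^\kappa$ with $0<\kappa<1$, it is polynomially smaller than $K^{1-q}T^q$.
- It equals $T^q$ exactly when $\kappa\le q(q-r)/(1-r)$. For larger $\kappa<1$ and $r<q$, it is polynomially larger than $T^q+K^{1-r}T^r$.

For $q=2/3$ and $r=1/2$, the bounds compare as follows, ignoring logarithms.

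| Result | Regret | $K=T^{1/5}$ | $K=T^{1/2}$ |
|---|---|---|---|
| Ito et al. [10] | $K^{1/5}T^{4/5}$ | $T^{21/25}$ | $T^{9/10}$ |
| Corralling [1] | $K^{1/3}T^{2/3}$ | $T^{11/15}$ | $T^{5/6}$ |
| This paper (tight) | $\sup\{T^{2/3},K^{3/10}T^{3/5},K^{2/5}T^{14/25},\dots\}$ | $T^{2/3}$ | $T^{19/25}$ |

The result is information-theoretic. The algorithm uses the value function of a game, which need not be efficiently computable, and we have not optimized the logarithmic factors.

**Related work** The corralling theorem of Agarwal et al. [1] assumes that the base learners are stable under importance weighting. Jin et al. [11] enforce stability by subsampling. For sparse linear regression with $K$ possible supports, Cao et al. [6] obtain regret $O(\sqrt{KT}\log T)$. Chen et al. [7] find the minimax regret for groups of unstructured experts. These results do not exploit a gap between online and statistical complexity. Livni and Singla [14] do exploit such a gap, in a different model where the learner receives a random preview of the sequence.

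Several of our tools are borrowed. Randomly scheduled tests come from nonstationary bandits [3]. The closest scheme is that of Zhang [18], who tests a main learner on dyadic intervals, separates test feedback from its training, and offsets costs against the resulting gains. Our selection rule adapts the idea of picking a winner from [4]; see [19] for recent work on using few distinct experts. We also use game values as potentials [16], dyadic summaries [5], and a union bound over short descriptions [9]. The lower bound combines binary search [13] with polynomial secret sharing [17].

The main new ingredient is a recursion in which a smaller sample of the past makes a larger sample cheap to collect. A hierarchy of secrets shows that this recursion is optimal.

## 2 Problem setting

We follow [10]. The learner knows a family $\mathcal F$ of $K$ functions $\mathbb R^d\to\mathbb R^k$, which we call *views*, and a hypothesis space $\mathcal H$ of functions $\mathbb R^k\to\mathbb R$. The loss $\ell$ takes values in $[0,1]$. A sequence $(\mathbf x_t,y_t)_{t\le T}$ with $\|\mathbf x_t\|\le1$ and $|y_t|\le1$ is fixed in advance. In round $t$, the learner selects $f_t\in\mathcal F$, sees $f_t(\mathbf x_t)$, predicts $\hat y_t$, and sees $y_t$.

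**Regret.** For a view $f$ and a set $I$ of rounds, write

$$g_{f,t}(h)=\ell(h(f(\mathbf x_t)),y_t),\qquad G_{f,I}=\sum_{t\in I}g_{f,t},\qquad L_f(I)=\inf_{h\in\mathcal H}G_{f,I}(h).$$

The regret is $R_T=\sum_t\ell(\hat y_t,y_t)-\min_fL_f([T])$. We drop the subscript $f$ when the view is fixed. Norms of functions on $\mathcal H$ are supremum norms.

We make two assumptions, with known exponents $1/2\le r\le q<1$.

- **(O)** An online algorithm $\mathcal A$ has expected regret at most $n^q$ against $\mathcal H$ on every sequence $(\mathbf z_j,y_j)_{j\le n}$, for every $n$.
- **(S)** For every such sequence with $n\le T$, and independent uniform signs $\xi_j$, we have $\mathbf E\sup_h\sum_j\xi_j\ell(h(\mathbf z_j),y_j)\le n^r$.

Assumption (O) is that of [10]. Constant factors in either assumption can be absorbed by rescaling the loss. Exponents below $1/2$ bring no further gain in general, because of the $\Omega(\sqrt{KT})$ bound in [10, Theorem 3].

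**Example 1.** Let $\ell(\hat y,y)=|\hat y-y|/2$, with predictions in $[-1,1]$. On uniformly random labels $\pm1$, every algorithm has expected regret $\frac12\mathbf E\sup_h\sum_j\xi_jh(\mathbf z_j)$. By the contraction inequality, (O) therefore implies (S) with $r=q$.

**Example 2.** Use the same loss, and let $q>1/2$. For each $j\ge0$, include in $\mathcal H$ the thresholds of height $2^{-j}$ on a grid of $2^{\lceil2^{jP}\rceil}$ points. The online rate is of order $n^q$, whereas the statistical rate is $O(\sqrt n)$.

## 3 Algorithm for finite $\mathcal F$

The algorithm predicts with a small pool of views and occasionally tests whether other views would have done better. Secs. 3.1 and 3.2 prepare two subroutines, and Sec. 3.3 assembles them. Secs. 3.4 and 3.5 give the upper and lower bounds.

Until Corollary 4, let $T$ be a power of two. Put $\lambda=1+\log_2T$ and $\Lambda=100\lambda$. The parameters are an integer $0\le m<\Lambda$, powers of two $\tau,b_0,\dots,b_{m-1}\ge1$, and reals $s_0\ge\dots\ge s_m>0$, subject to

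$$\tau b_0\cdots b_{m-1}\le T,\qquad s_0^{1-r}\le\tau^{1-q},\qquad s_0\le\Lambda^{-10}\min\{\tau,T/K\}. \tag{2}$$

Set $b_m=1$ and

$$\varepsilon=s_0^{r-1},\qquad \theta=\Lambda^8\varepsilon\tau,\qquad C=\sum_{i=0}^ms_i^qb_i^{q-1}+\sum_{i=0}^{m-1}s_is_{i+1}^{r-1}.$$

We assume $\varepsilon\le\Lambda^{-11}$, since otherwise arbitrary predictions meet the bound of Theorem 3. It follows that $s_0\ge1$, $T\ge\Lambda^{10}K$, and $C\ge s_0^r$.

A *dyadic interval* is a subset of $[T]$ of the form $\{j2^i+1,\dots,(j+1)2^i\}$. A *window* is a dyadic interval of length at most $\tau$.

### 3.1 Online learning from an arbitrary state

We first turn $\mathcal A$ into a learner that can start from an estimate of the past losses. For a distribution $\mu$ of predictions, $\ell(\mu,y)$ denotes its expected loss. Let $g_{\mathbf z,y}(h)=\ell(h(\mathbf z),y)$.

**Lemma 1.** *For every $N>0$, there is a functional $\Phi=\Phi_N$ on bounded functions $G:\mathcal H\to\mathbb R$ with the following properties.*

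*(i) $\Phi$ is nonincreasing, and $\Phi(G+c)=\Phi(G)-c$ for constants $c$. In particular, it is 1-Lipschitz.*

*(ii) $\Phi(G)\ge-\inf G$ and $\Phi(0)\le\lambda N^q$.*

*(iii) For all $G$, $\mathbf z$ and $w\in[1,T]$, some $\mu$ satisfies, for every $y$,*

$$w\,\ell(\mu,y)\le\Phi(G)-\Phi(G+wg_{\mathbf z,y})+5N^{q-1}w^2.$$

*Proof.* A strategy maps the past triples $(\mathbf z_j,w_j,y_j)$ and the current pair $(\mathbf z,w)$ to a distribution $\mu$. Define $\Phi(G)$ as the infimum over strategies of the supremum over finite sequences of

$$\sum_j\big(w_j\ell(\mu_j,y_j)-4N^{q-1}w_j^2\big)-\inf\Big(G+\sum_jw_jg_{\mathbf z_j,y_j}\Big).$$

Property (i) is immediate, and the empty sequence gives the first part of (ii).

To bound $\Phi(0)$, put a round in group $i$ if $w\in(2^{i-1},2^i]$. There are at most $\lambda$ groups. Imagine retaining each round of group $i$ independently with probability $w/2^i$. Play the law of the prediction that $\mathcal A$ would make after the retained earlier rounds of the current group. If the group has $n_i$ rounds, its weighted regret against any $h$ is $2^i$ times the expected regret on the retained rounds. This is at most

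$$2^in_i^q\le(4^in_i)^q\le N^q+N^{q-1}4^in_i\le N^q+4N^{q-1}\sum_{j\text{ in group }i}w_j^2 .$$

Summing over the groups proves (ii).

For (iii), take a strategy whose value is within $N^{q-1}$ of $\Phi(G)$, and let $\mu$ be its first move. Its continuation gives the required upper bound on $\Phi(G+wg_{\mathbf z,y})$. □

### 3.2 Pools of online learners

A *pool* combines a few learners under bandit feedback. It uses exponential weights with an exploration bonus [2], implicit exploration [15], and dyadic lifetimes [8]. Put

$$M=2\lambda^3\Lambda^4,\qquad\eta=5\tau^{q-1},\qquad\rho=48\eta M\le1.$$

In each round a pool has between $1$ and $M$ members, each living for one window. An *ordinary member* $j$ has a view $f$, a state $G_j$, and a score $X_j$. The state and score start at zero.

Let $\nu_j\propto e^{\eta X_j}$ be a distribution on the current members, and put $\omega_j=1/(\nu_j/4+\eta)\in[1,T]$. Member $j$ predicts by Lemma 1(iii) with $N=\tau$, state $G_j$, and weight $\omega_j$. Let $\ell_j$ be the expected loss of this prediction. It is known once the view and the label have been observed.

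To *consult* the pool is to draw $j\sim\nu$ and use its view and prediction. In each round the pool is *trained* with probability $1/4$. It is then consulted, and we set $w_j=\omega_j$ and $a_t=4\ell_j$ for the drawn member. All other weights are zero. If the pool is not trained, all weights and $a_t$ are zero. Every current member is updated by

$$X_j\leftarrow X_j+a_t-\rho-w_j\ell_j+\eta w_j^2,\qquad G_j\leftarrow G_j+w_jg_{f,t}.$$

Thus $a_t\in[0,4]$ is an unbiased estimate of the loss of consulting the pool.

We run two pools, with estimates $a_t$ and $a'_t$, and write $a(I)$ and $a'(I)$ for their sums over $I$. The second pool also has *followers*. A follower has a score but no state, and predicts by consulting the first pool without training it. Its $\ell_j$ is that of the member it draws.

**Lemma 2.** *With probability $1-O(1/T)$, the following hold. Every ordinary member of the first pool, with view $f$ and window $J$, satisfies $a(J)\le L_f(J)+\theta/\Lambda$. The same holds for the second pool with $a'$. Every follower with window $J$ satisfies $a'(J)\le a(J)+\theta/\Lambda$.*

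The proof is in Appendix B.

### 3.3 Algorithm

The *advantage* of $f$ on an interval $I$ is

$$\Delta_f(I)=a(I)-L_f(I).$$

We look for views with a large advantage on many windows. A *grade* is a pair $(n,u)$ of powers of two with $\varepsilon\tau\le n\le\tau$ and $\Lambda^2T/\tau\le u\le T$. It represents the guess that there are about $u$ such windows of length $n$. There are at most $\lambda^2$ grades. For each view and grade we run $4\Lambda^5$ *probes*, each made up of surveys.

For a dyadic interval $I$, let $\mathcal D(I)$ consist of the dyadic intervals whose right sibling contains $I$. These intervals partition the rounds before $I$, and none is shorter than $I$. If $I'\in\mathcal D(I)$, then $\mathcal D(I')\subseteq\mathcal D(I)$.

**Surveys.** Fix a probe with view $f$ and grade $(n,u)$. Put $\sigma_i=s_i(n/\tau)^p$, so that $\sigma_0\ge1$. Let $m'\le m$ be the last index with $\sigma_{m'}\ge1$. A *survey* of this probe is a pair $(i,I)$ with $0\le i\le m'$ and $I$ dyadic, where

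$$n\le|I|\le nb_0\cdots b_{i-1}.$$

When it runs, the survey receives each round of $I$ with probability $\pi=\sigma_i/|I|$, called its *rate*. From the set $Z$ of rounds received, it computes

$$\hat G_{i,I}=\pi^{-1}\sum_{t\in Z}g_t.$$

The survey must also predict in these rounds. Let $Q\supseteq I$ be the dyadic interval of length $b_i|I|$ if $i<m'$, and let $Q=I$ if $i=m'$. This interval exists by (2). The survey predicts by Lemma 1(iii), with $N=\pi|Q|$ and $w=1$, starting from the state

$$S_I=\pi\sum_{I'\in\mathcal D(I),\ I'\subset Q}\hat G_{i+1,I'}. \tag{3}$$

It adds $g_t$ to its state in each round it receives. If $\mu_t$ is its prediction law, its *cost* on a prefix $I'$ of $I$ is

$$\sum_{t\in Z\cap I'}\ell(\mu_t,y_t)-\pi a(I').$$

Its *charge* is the largest cost of a prefix completed so far, including the empty prefix.

**Probes.** Before round 1, the probe *selects* each window of length $n$ independently with probability $1/u$. For each selected $J$, it schedules $(0,J)$ and all surveys $(i,I)$ with $i\ge1$ and $I\in\mathcal D(J)$. A survey scheduled more than once runs only once. Every estimate needed in (3) is then available in time, and

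$$\Pr[(i,I)\text{ is scheduled}]\le\frac{|I|}{nu}. \tag{4}$$

The probe stops permanently once the total charge of its surveys exceeds $\Lambda^{11}C$. At the end of a selected window $J$, a probe that has not stopped raises a *flag* if $a(J)-\inf\hat G_{0,J}\ge2\theta$.

**Ranks.** In each grade, each view has a flag counter and a rank, both initially zero. If the counter is at least $\Lambda^4$ at the end of a round and the rank is below $\lambda$, the view is *promoted*: its rank increases by one and its counter returns to zero.

**Algorithm 1**

1. Make the selections of all probes. If the rates of the scheduled surveys sum to more than $1/4$ in some round, abort and predict arbitrarily throughout.
2. For $t=1,\dots,T$:
   1. For each window $J$ starting at $t$, give the first pool a member with an arbitrary view, and give the second pool a follower.
   2. For each such $J$, each grade $(|J|,u)$, and each $0\le l<\lambda$, let $\mathcal F_l$ be the views of rank at least $l$ in that grade. If it is nonempty, give each pool $\Lambda^4$ members on $J$, with views drawn independently and uniformly from $\mathcal F_l$.
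   3. Take exactly one action. Train the first pool with probability $1/4$, train the second with probability $1/4$, or give the round to a running survey with probability equal to its rate. With the remaining probability, consult the first pool without training it.
   4. Update the pools, probes and ranks.

The second pool never influences the first pool or the probes.

### 3.4 Regret bound of Algorithm 1

**Theorem 3.** *Under (O), (S) and (2), Algorithm 1 satisfies*

$$\mathbf E[R_T]=O\big(\Lambda^{11}\varepsilon T+\Lambda^{18}KC\big).$$

**Corollary 4.** *Under (O) and (S), for all $K\ge1$ and $T\ge2$, there is an algorithm with $\mathbf E[R_T]=O(\mathcal R(K,T)\log^{20}T)$.*

The implied constants are absolute. The proof shows that a view with a large advantage is promoted many times, and that such promotions let the second pool recover what the first pool loses.

We use two Chernoff bounds. A sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[Y\ge y]\le e^{2\mu-y}$ and $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

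Call the sample $Z$ of a survey $(i,I)$ *accurate* if $|Z|\le\Lambda\sigma_i$ and

$$\Big\|\sum_{t\in Z\cap I'}g_t-\pi G_{I'}\Big\|\le\Lambda\sigma_i^r\quad\text{for every interval }I'\subseteq I.$$

For an accurate sample,

$$\|\hat G_{i,I}-G_I\|\le\Lambda|I|\sigma_i^{r-1}. \tag{5}$$

When $i=0$, the right side equals $\Lambda\varepsilon\tau\le\theta$.

**Lemma 5.** *A sample that contains each round of $I$ independently with probability $\pi$ is accurate with probability at least $1-T^{-30}$.*

The proof is in Appendix C.

Call a window $J$ a *witness* for $f$ if $\Delta_f(J)\ge3\theta$. Let $W_f$ be the largest number of witnesses for $f$ that have the same length.

**Lemma 6.** *Any disjoint intervals $I_1,\dots,I_s$ satisfy*

$$\sum_j\Delta_f(I_j)\le3\theta\,(2\lambda s+T/\tau+\lambda W_f).$$

*Proof.* Splitting an interval cannot decrease the sum of the advantages. Split the intervals into at most $2\lambda s+T/\tau$ windows. Then repeatedly halve any piece that is a witness. This is possible because a single round has advantage at most $4<3\theta$. Each halving adds one piece and uses a different witness, and there are at most $\lambda W_f$ witnesses. Every final piece has advantage below $3\theta$. □

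The next lemma is the central estimate. The error in the state (3) may be large for an individual survey, but its effect telescopes over the possible positions of that survey.

**Lemma 7.** *Fix a sequence $(a_t)$ and a probe with view $f$ and grade $(n,u)$. Suppose $\Delta_f([T])\ge0$ and $W_f\le T/n$. Fix an accurate sample for every survey of the probe, and let $c_{i,I}$ be the charge of $(i,I)$ when all surveys run to completion. Then*

$$\sum_{(i,I)}\frac{|I|}{nu}\,c_{i,I}\le\frac{\Lambda^{11}C}{100}.$$

*Proof.* Fix $i$ and the length of $I$. This fixes $\pi$, $N$ and $\Phi=\Phi_N$. For $I'\subseteq I$, put $H_{I'}=\sum_{t\in Z\cap I'}g_t$, where $Z$ is the sample of $(i,I)$. Define

$$U_I=\Phi(S_I)-\Phi(S_I+H_I).$$

In (6) and (8), the term containing $\sigma_{i+1}$ is omitted when $i=m'$.

*Step 1: summing over positions.* Let $I_1,\dots,I_b$ be the consecutive intervals of the fixed length inside one interval $Q$. Put $S_j=S_{I_j}$ for $j\le b$ and $S_{b+1}=\pi G_Q$. Let $E_j=S_j-\pi G_{I_1\cup\dots\cup I_{j-1}}$. By the Lipschitz property and accuracy,

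$$U_{I_j}\le\Phi(S_j)-\Phi(S_{j+1})+\|E_{j+1}-E_j\|+\Lambda\sigma_i^r.$$

We have $E_{b+1}=0$. By (3), each other $E_j$ is a sum of errors $\pi(\hat G_{i+1,I'}-G_{I'})$. A given $I'$ occurs for a consecutive range of $j$, so it contributes to at most two differences. The dyadic subintervals of $Q$ have total length at most $\lambda|Q|$. Hence (5) gives

$$\sum_j\|E_{j+1}-E_j\|\le2\lambda\Lambda\pi|Q|\sigma_{i+1}^{r-1}.$$

Since $S_1=0$, Lemma 1(ii) yields

$$\sum_jU_{I_j}\le\pi L(Q)+\pi|Q|\big(\Lambda N^{q-1}+\Lambda\sigma_i^{r-1}+\Lambda^2\sigma_{i+1}^{r-1}\big). \tag{6}$$

*Step 2: bounding a charge.* Let the prefix $I'$ attain $c_{i,I}$, and put $I''=I\setminus I'$. By Lemma 1(iii), the loss of the survey on $I'$ is at most

$$\Phi(S_I)-\Phi(S_I+H_{I'})+5\Lambda\sigma_iN^{q-1}.$$

By Lemma 1(i), $\Phi(S_I+H_{I'})\ge\Phi(S_I+H_I)+\inf H_{I''}$. Accuracy gives $\inf H_{I''}\ge\pi L(I'')-\Lambda\sigma_i^r$. Therefore

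$$c_{i,I}\le U_I-\pi a(I)+\pi\Delta(I'')+\Lambda\sigma_i^r+5\Lambda\sigma_iN^{q-1}. \tag{7}$$

*Step 3: summing the charges.* Sum (7) over all $I$ of the fixed length and apply (6). The first hypothesis gives $\sum_QL(Q)\le L([T])\le a([T])$. The second, with Lemma 6, gives $\sum_I\Delta(I'')\le12\lambda\theta T/n$. Put $x=\tau/n\ge1$. Since $\pi|I|=\sigma_i$ and $T/u\le\tau$,

$$\sum_I\frac{|I|}{nu}c_{i,I}\le x\sigma_i\Big(\frac{12\lambda\theta}n+6\Lambda N^{q-1}+2\Lambda\sigma_i^{r-1}+\Lambda^2\sigma_{i+1}^{r-1}\Big). \tag{8}$$

Because $p\ge2$ and $pq\ge pr\ge1$, we have

$$x\sigma_i\theta/n=\Lambda^8x^{2-p}s_i\varepsilon\le\Lambda^8C,\qquad x\sigma_i^r\le s_i^r\le C,$$

and, for $i<m$,

$$x\sigma_i\sigma_{i+1}^{r-1}=x^{2-p}s_is_{i+1}^{r-1}\le C.$$

If $i<m'$ or $i=m$, then $x\sigma_iN^{q-1}=x^{1-pq}s_i^qb_i^{q-1}\le C$. In the remaining case $i=m'<m$, we have $N=\sigma_i\ge1>\sigma_{i+1}$, so $x\sigma_iN^{q-1}\le x\sigma_i\sigma_{i+1}^{r-1}\le C$.

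Thus (8) is at most $\Lambda^9C$. There are at most $\Lambda\lambda$ choices of $i$ and the length. □

**Lemma 8.** *With probability $1-O(1/T)$, the algorithm does not abort and every view $f$ has the following properties.*

*(a) At each promotion of $f$ in a grade $(n,u)$, at least $u/(12\Lambda)$ windows $J$ of length $n$ since its previous promotion in that grade, or since the start, satisfy $\Delta_f(J)\ge\theta$.*

*(b) If $\Delta_f([T])\ge0$ and $W_f\ge2\Lambda^2T/\tau$, then $f$ reaches rank $\lambda$ in some grade $(n,u)$ with $u>W_f/2$.*

*Proof.* The *type* of a survey consists of its probe, its index $i$, and its length. Each view has at most $\Lambda^9/100$ types, and each round belongs to one survey of each type.

*Aborting.* Every rate is at most $s_0/\tau$. By (4), each type contributes at most $s_0/T$ in expectation to the scheduled rate of a round. By (2), each view contributes at most $1/(100\Lambda)$, and the expected total over all views is also at most $1/(100\Lambda)$. Views select independently, so the probability of aborting is at most $Te^{2-25\Lambda}$.

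*Decoupling.* Fix $f$. Without changing the law of the algorithm, generate the action of each round from a uniform point of $[0,1)$. Use the first two quarters to train the pools, and the third for the scheduled surveys of the other views. In the last quarter, reserve for every type of $f$ a fixed subinterval whose length is its rate.

This defines a sample for every survey of $f$, whether or not it runs. These samples are independent of the selections of $f$. By Lemma 5, they are all accurate except with probability $T^{-28}$.

Let $\Sigma$ be a possible list of the promotion times of $f$ in all grades. There are at most $(T+1)^{\lambda^3}\le e^{\lambda^4}$ such lists. The *$\Sigma$-execution* uses the same random numbers, runs no probe of $f$, and promotes $f$ according to $\Sigma$. The probes of $f$ affect the rest of the algorithm only through promotions. So, unless the real execution aborts, its sequence $(a_t)$ equals that of the $\Sigma$-execution for the realized $\Sigma$.

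Condition on all randomness except the selections of $f$. Assume that the samples of $f$ are accurate and that the other views alone do not cause an abort. Every $\Sigma$-execution is now deterministic, while the selections of $f$ remain independent.

*Proof of (a).* Fix $\Sigma$, a grade, and one of its periods ending in a promotion. Suppose that fewer than $u/(12\Lambda)$ windows of length $n$ in this period have advantage at least $\theta$ in the $\Sigma$-execution. The expected number of selections of these windows by the $4\Lambda^5$ probes is at most $\Lambda^4/3$. This number reaches $\Lambda^4$ with probability at most $e^{-\Lambda^4/3}$.

By (5), a flag requires a selected window of advantage at least $\theta$. A promotion requires $\Lambda^4$ flags. A union bound over the lists and their at most $\lambda^3$ periods proves (a).

*Proof of (b).* Fix $\Sigma$ whose execution satisfies the hypotheses of (b). Let $n$ be a length with $W_f$ witnesses, and let $u$ be the power of two in $(W_f/2,W_f]$. Then $W_f\le T/n$. Also $4n\ge3\theta$, so $(n,u)$ is a grade.

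A probe of this grade selects a witness with probability at least $1-1/e$. By (4), Lemma 7 and Markov's inequality, the completed charges of its scheduled surveys sum to at most $\Lambda^{11}C$ with probability at least $0.99$. Both events hold with probability at least $1/2$, independently across probes. Except with probability $e^{-\Lambda^5/4}$, they hold for at least $\Lambda^5$ probes.

Take a union bound over $\Sigma$. For the realized list, these probes never stop, and by (5) each raises a flag.

Finally, a window is selected by at most $4\Lambda^3$ probes of one grade in expectation. Except with probability $T^{-3}$, no window is selected by more than $\Lambda^4$ probes of $f$ in one grade. Each promotion then consumes fewer than $2\Lambda^4$ flags, so $\Lambda^5$ flags produce $\lambda$ promotions.

The failure probability for a fixed $f$ is $O(T^{-3})$. A union bound over the $K\le T$ views completes the proof. □

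*Proof of Theorem 3.* Let $f^*$ minimize $L_f([T])$. If the algorithm does not abort, its expected loss equals the expectation of $\frac34a([T])+\frac14a'([T])$ plus the final costs of all surveys.

The total charge of a probe increases by at most one per round, so its surveys cost at most $\Lambda^{11}C+1$ in total. There are at most $4K\Lambda^5\lambda^2$ probes. Hence

$$\mathbf E[R_T]\le\mathbf E[Y]+O(\Lambda^{18}KC),\qquad Y=\Delta_{f^*}([T])+\tfrac14\big(a'([T])-a([T])\big),$$

where $Y=0$ after an abort. Since $Y\le4T$, it suffices to show that $Y=O(\Lambda^3\theta T/\tau)=O(\Lambda^{11}\varepsilon T)$ with probability $1-O(1/T)$.

Assume the conclusions of Lemmas 2 and 8. For each window $J$, grade and $l$ in step 2.2, let $\phi_J$ be the fraction of the current $\mathcal F_l$ with $\Delta_f(J)\ge\theta$. Set $\phi_J=0$ if $\mathcal F_l$ is empty.

Order $\mathcal F_l$ by increasing $L_f(J)$. This order is fixed before the draws. Except with probability $e^{-\Lambda}$, the first pool draws one of the first $\lceil\Lambda^{-3}|\mathcal F_l|\rceil$ views. By Lemma 2, every view with advantage at least $\theta$ strictly precedes that one. We may therefore assume, for all windows, grades and $l$, that

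$$\phi_J\le\Lambda^{-3}. \tag{9}$$

*Case 1: $\Delta_{f^*}([T])<0$ or $W_{f^*}<2\Lambda^2T/\tau$.* Lemma 6 gives $\Delta_{f^*}([T])\le O(\Lambda^3\theta T/\tau)$. The followers on windows of length $\tau$ give $a'([T])-a([T])\le\theta T/\tau$. The required bound follows.

*Case 2: otherwise.* Take the grade $(n,u)$ from Lemma 8(b). Lemma 6 gives

$$\Delta_{f^*}([T])\le9\lambda u\theta. \tag{10}$$

Let $K_l$ be the number of views whose final rank in this grade is at least $l$. Since $K_0\le T$ and $K_\lambda\ge1$, some $l<\lambda$ satisfies $K_{l+1}\ge K_l/2$. For this $l$, Lemma 8(a) yields

$$\sum_{|J|=n}\phi_J\ge\frac{K_{l+1}}{K_l}\cdot\frac u{12\Lambda}\ge\frac u{24\Lambda}.$$

Call $J$ a *hit* if one of the second pool's draws for this grade and $l$ has advantage at least $\theta$ on $J$. Condition on the entire evolution of the first pool and the probes. These determine the grade, $l$ and all $\phi_J$, and they do not depend on the second pool. The hits are therefore independent. By (9), their probabilities satisfy

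$$1-(1-\phi_J)^{\Lambda^4}\ge1-e^{-\Lambda^3\phi_J}\ge\Lambda^3\phi_J/2.$$

Except with probability $e^{-\Lambda}$, the number $B$ of hits is at least $\Lambda^2u/96$.

Partition $[T]$ into at most $T/\tau+\lambda B$ windows that include all the hits. Apply Lemma 2 to the advantageous member on each hit, and to the follower on every other window. Since $B\ge T/\tau$,

$$a'([T])-a([T])\le-B\theta+(T/\tau+\lambda B)\theta/\Lambda\le-B\theta/2.$$

Together with (10), this gives $Y\le u\theta(9\lambda-\Lambda^2/768)\le0$. □

**Choosing the parameters.** For $\delta>0$, define

$$c=\frac{\delta T}K,\qquad\delta_0=\delta,\qquad\delta_{i+1}=c\,\delta_i^p,\qquad\tau_m=\delta_m^{-P}\prod_{i<m}\delta_i^{p-P}. \tag{11}$$

For $m\ge1$, we have $\tau_m/\tau_{m-1}^p=\delta^{p-P}c^{-P-(P-p)(m-1)}$. Induction gives

$$\tau_m=\delta^{-A_m}(K/T)^{A_{m-1}}.$$

Let $\delta^{(m)}$ be the value of $\delta$ at which $\tau_m=T$. The $m$-th term of (1) is $\delta^{(m)}T$, and

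$$\ln\frac{\delta^{(m)}}{(K/T)^{1/p}}=\frac{p^{-1}\big(P+(P-p)m\big)\ln(T/K)-\ln T}{A_m}. \tag{12}$$

Since $A_m\ge2^mP$, for $K\le T$ the absolute value of (12) is at most $(m+1)2^{-m}\ln T$. For every $K$, the terms of (1) converge to $K^{1-r}T^r$.

*Proof of Corollary 4.* First let $T$ be a power of two, and take $\delta=2\mathcal R(K,T)/T$. We may assume $\delta<1$. Then $\tau_i\le T$ for every $i$, and $\delta_1/\delta_0=\delta^pT/K\ge4$. By induction, $\delta_{i+1}/\delta_i\ge4$ for all $i$.

Put $\beta_i=\tau_{i+1}/\tau_i=\delta_i^p\delta_{i+1}^{-P}$, and let $m$ be the first index with $\beta_m\le1$. This occurs no later than the index with $\delta_i<1\le\delta_{i+1}$, so $m\le\lambda$.

Round $\tau_0,\dots,\tau_m$ up to powers of two $\bar\tau_0,\dots,\bar\tau_m$. Set

$$\tau=\bar\tau_0,\qquad b_i=\bar\tau_{i+1}/\bar\tau_i\quad(i<m),\qquad s_i=\Lambda^{-10}\delta_i^{-p}.$$

These parameters satisfy (2), and $\varepsilon\le\Lambda^5\delta$. Since $b_i\ge\beta_i/2$ for all $i\le m$,

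$$s_i^qb_i^{q-1}\le2\delta_i^{-p}\delta_{i+1}=2c,\qquad s_is_{i+1}^{r-1}\le c.$$

Thus $KC\le3(m+1)\delta T$, and Theorem 3 gives regret $O(\Lambda^{19}\mathcal R(K,T))$.

For general $T$, split the horizon into $O(\log T)$ parts whose lengths are powers of two, and restart on each. The claim follows because $\mathcal R$ is nondecreasing in $T$. □

**Shape of the rate.** We now verify the three properties listed in Sec. 1, for $K\le T$. The identity

$$P(1+A_{m-1})-A_m=(P-p)(A_{m-1}-m)\ge0$$

shows that every term of (1) is at most $K^{1-q}T^q$. If $r=q$, their limit equals this bound. If $r<q$ and $0<\kappa<1$, every term and the limit have a strictly smaller exponent, and hence so does the supremum.

Next take $\delta=T^{-1/P}$, so that $\tau_0=T$. Then $\mathcal R=T^q$ exactly when all $\tau_i\le T$, which requires $\beta_0\le1$. Conversely, $\beta_0\le1$ implies $\delta_1\ge\delta_0$. The $\delta_i$ are then nondecreasing, so $\beta_i=c^{-P}\delta_i^{-p(P-1)}\le1$ for all $i$. The condition $\beta_0\le1$ rearranges to $K\le T^{q(q-r)/(1-r)}$.

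Finally, if $r<q$ and $\kappa<1$, then (12) is a positive multiple of $\ln T$ for a sufficiently large fixed $m$. Thus $\mathcal R$ exceeds $K^{1-r}T^r$ by a power of $T$.

### 3.5 Regret lower bound for finite $\mathcal F$

Corollary 4 cannot be improved beyond logarithmic factors, even when a view is a single coordinate and some comparator has zero loss.

**Theorem 9.** *Let $1/2\le r\le q<1$, $T\ge4$, and $1\le K\le T$. Let $\mathcal F$ consist of the coordinate projections of $\mathbb R^K$, and let $\ell(\hat y,y)=|\hat y-y|/2$ on $[-1,1]^2$. There is a finite class $\mathcal H$ satisfying (O) and (S) such that, for every algorithm, some input sequence has $\min_fL_f([T])=0$ and*

$$\mathbf E[R_T]=\Omega\big(\mathcal R(K,T)/\log T\big).$$

The proof is in Appendix A. It uses the same recursion (11) as the algorithm. Recognizing the correct view requires about $\delta_i^{-p}$ well-separated samples at some level $i$, and each of these samples costs about $\delta_{i+1}$.

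The theorem concerns the worst class with given exponents. A particular class may admit smaller regret.

## Appendix

### A Proof of Theorem 9

**Parameters.** By (12), there is $m_0=O(\log\log T)$ such that $\max_{m\le m_0}\delta^{(m)}\ge e^{-2}\mathcal R(K,T)/T$. Let $m$ be the smallest maximizer, and use (11) with $\delta=\delta^{(m)}\le1$. Then $\tau_m=T$, and $\tau_i<T$ for $i<m$.

We claim that $\delta_i\le1$ for $i\le m$. The sequence is monotone, because it iterates an increasing map. Only the increasing case with $m\ge1$ needs an argument. There, $\tau_m>\tau_{m-1}$ gives $\delta_m^P<\delta_{m-1}^p\le\delta_m^p$, so $\delta_m<1$.

For $i<m$, put $n_i=\lceil\delta_i^{-p}\rceil$ and $w_i=\lceil\delta_i^{p-P}\rceil$. Put $n_m=1$ and $w_m=\lceil\delta_m^{-P}\rceil$. Then

$$w_0\cdots w_m\ge T,\qquad n_i\le2\delta_i^{-p},\qquad n_iw_i\le4\delta_i^{-P},\qquad n_i\delta_{i+1}\ge c\ \ (i<m).$$

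**The class.** Let $\mathbb F$ be a field of characteristic two with $T\le|\mathbb F|\le2T$. Let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often. A *point of level $i$* is a tuple $(i,j,v,\zeta)$ with $j\in\mathbb F$, $\zeta\in\{\pm1\}$, and $v\in\mathbb F^{u-1}$ for some $u\in[w_i]$. Encode these finitely many points by distinct numbers in $[0,K^{-1/2}]$.

A hypothesis is specified by polynomials $\varphi_{i,u}$ over $\mathbb F$ of degree less than $n_i$, for $0\le i\le m$ and $u\in[w_i]$. Call a point *valid* if $v=(\varphi_{i,1}(j),\dots,\varphi_{i,u-1}(j))$. On valid points, define

$$h_\varphi(i,j,v,\zeta)=\gamma\,\delta_i\,\zeta\,\chi(\varphi_{i,u}(j)).$$

Set $h_\varphi=0$ on all other real numbers. The factor $\gamma\in(0,1]$ is chosen below.

**Verifying (O).** The class is a product over levels. Level $i$ has $|\mathbb F|^{n_iw_i}$ choices, and on its points any two losses differ by at most $\gamma\delta_i$. Run anytime exponential weights separately on each level. The regret of level $i$ on at most $n$ examples is

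$$O\Big(\gamma\sqrt{\log T}\;\delta_i\min\big\{n,\sqrt{n\delta_i^{-P}}\big\}\Big)=O(\gamma\sqrt{\log T}\,n^q).$$

Here we used $\min\{a,b\}\le a^{2q-1}b^{2-2q}$.

**Verifying (S).** Fix at most $n\le T$ points of level $i$. We bound the number of restrictions of $h_\varphi$ to these points by describing each restriction.

For every $j$ that has a valid sample point, take one with the longest $v$. Record the $n_i$ longest of these points, or all of them if there are fewer, together with the signs of their values. This determines $h_\varphi$ on all sample points whose $j$ is recorded. If fewer than $n_i$ points are recorded, all remaining values are zero.

Otherwise, let $u$ be the smallest recorded length of $v$. Interpolation determines $\varphi_{i,1},\dots,\varphi_{i,u}$. Record $\varphi_{i,u+1}$ as well. Every valid sample point with an unrecorded $j$ has length at most $u$, so all values are now determined.

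There are thus at most $((2n+1)|\mathbb F|)^{n_i}$ restrictions. The expected maximum of $N$ Rademacher sums with coefficient norm at most $b$ is at most $b\sqrt{2\ln N}$. Hence level $i$ contributes

$$O\Big(\gamma\sqrt{\log T}\;\delta_i\min\big\{n,\sqrt{n\delta_i^{-p}}\big\}\Big)=O(\gamma\sqrt{\log T}\,n^r).$$

Both assumptions therefore hold for $\gamma=c_0/((m+1)\sqrt{\log T})$, with a small absolute constant $c_0>0$.

**The inputs.** Divide the rounds into consecutive *$i$-cells* of length $w_0\cdots w_i$. A $(-1)$-cell is a single round, and there is only one $m$-cell. Index the $i$-cells by distinct elements of $\mathbb F$.

Every view $f$ has an array of symbols $X^f_{i,j,u}\in\mathbb F$. In round $t$, draw a level $i$ uniformly from $\{0,\dots,m\}$ and an independent uniform sign $\xi_t$. Let $j$ index the current $i$-cell, and let $u$ be the position of the current $(i-1)$-cell within it. The label is $y_t=\gamma\delta_i\xi_t$, and coordinate $f$ of $\mathbf x_t$ is

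$$\big(i,\ j,\ (X^f_{i,j,1},\dots,X^f_{i,j,u-1}),\ \xi_t\,\chi(X^f_{i,j,u})\big).$$

Under the law $\mathbb P_0$, all symbols are independent and uniform. Under $\mathbb P_f$, the symbols of view $f$ are instead $\varphi_{i,u}(j)$, for independent uniform polynomials. In the latter case $(f,h_\varphi)$ has zero loss, so the regret equals the learner's total loss.

**The loss of the learner.** Say that $f$ is *opened* in the first round in which, for some $i<m$, it has been observed in $n_i$ distinct $i$-cells. Let $t_f$ be this round, or $T$ if $f$ is never opened.

A uniform polynomial of degree less than $n_i$ has independent uniform values at any $n_i$ or fewer distinct points. Through round $t_f$, the learner observes $f$ in at most $n_i$ cells of each level $i\le m$. Hence every transcript through $t_f$ has the same probability under $\mathbb P_f$ and $\mathbb P_0$.

Define

$$D_t=\sum_{i=0}^m\delta_i\,\mathbf 1[\,f_t\text{ was not observed earlier in the current }(i-1)\text{-cell}\,].$$

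Work under $\mathbb P_0$. If level $i$ is drawn and its indicator is one, then $X^{f_t}_{i,j,u}$ has appeared in no earlier observation. The sign $\xi_t$ is therefore uniform given everything the learner sees before predicting. The level is independent of the choice of $f_t$, so the conditional expected loss in round $t$ is at least $\gamma D_t/(2(m+1))$. It follows that

$$\mathbf E_f[R_T]\ge\frac{\gamma}{2(m+1)}\,\mathbf E_0\sum_{t\le t_f}D_t.$$

Every round has $D_t\ge\delta_0$. For a view that is never opened, the sum is thus at least $\delta T=Kc$.

If a view is opened through level $i$, its own rounds up to that time contribute at least $n_i\delta_{i+1}\ge c$. For the $s$-th view to be opened, the sum is therefore at least $sc$.

On every transcript, the average of the sum over $f$ is at least $Kc/2=\delta T/2$. So some $f$ satisfies

$$\mathbf E_f[R_T]\ge\frac{\gamma\,\delta T}{4(m+1)}=\Omega\Big(\frac{\mathcal R(K,T)}{(m+1)^2\sqrt{\log T}}\Big)=\Omega\Big(\frac{\mathcal R(K,T)}{\log T}\Big).$$

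Some fixed sequence in the support of $\mathbb P_f$ attains this bound. □

### B Proof of Lemma 2

We write $a_t$ for the estimate of the pool under consideration. Condition on the past and on the current members. Let $\bar\ell_j$ be the conditional mean of $\ell_j$, which can differ from $\ell_j$ only for followers. Put $\bar a_t=\sum_j\nu_j\bar\ell_j=\mathbf E[a_t]$ and $\pi_j=\nu_j/4$. Then

$$\eta w_j\le1,\qquad\mathbf E[w_j\ell_j]\ge\bar\ell_j-\eta/\pi_j,\qquad\mathbf E[w_j^2]\le1/\pi_j.$$

Let $x_j$ be $\eta$ times the increment of $X_j$. We have $|x_j|\le\eta(4+w_j)\le3/2$, and so $\mathbf E[x_j^2]\le10\eta^2/\pi_j$. Since $e^x\le1+x+x^2$ for $x\le3/2$,

$$\mathbf E[e^{x_j}]-1\le\eta\big(\bar a_t-\bar\ell_j-\rho+48\eta/\nu_j\big).$$

The average of the right side under $\nu$ is at most $\eta(48\eta M-\rho)=0$.

At most $MT$ members are ever created. Give each of these $MT$ places score zero until it is used, and freeze its score when its member expires. Then $\sum_je^{\eta X_j}$ is a supermartingale. By Markov's inequality, all final scores are at most $\Lambda/\eta$, except with probability $MTe^{-\Lambda}$. For a member with window $J$, this means

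$$a(J)\le\rho\tau+\Lambda/\eta+\sum_{t\in J}(w_j\ell_j-\eta w_j^2). \tag{13}$$

For $g\in[0,1]$, the inequality $e^x-1\le x/(1-x)$ on $[0,1)$ gives

$$\mathbf E[e^{\eta w_jg}]\le1+\eta g\le e^{\eta g}. \tag{14}$$

For an ordinary member with view $f$, fix $h$ with $G_{f,J}(h)\le L_f(J)+1$. Lemma 1 bounds the sum in (13) by $\lambda\tau^q+\sum_{t\in J}w_jg_{f,t}(h)$. By (14) and Markov's inequality, the last sum is at most $G_{f,J}(h)+\Lambda/\eta$, except with probability $e^{-\Lambda}$.

For a follower, (13) holds with $a'(J)$ on the left. Averaging the first inequality of (14) over its draw gives

$$\sum_{t\in J}w_j\ell_j\le\sum_{t\in J}\bar a_t+\Lambda/\eta$$

with the same failure probability, where $\bar a_t$ now refers to the first pool. Azuma's inequality gives $\sum_{t\in J}\bar a_t\le a(J)+\Lambda\sqrt\tau$, except with probability $e^{-\Lambda}$.

In both cases, the total excess is at most

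$$\rho\tau+2\Lambda/\eta+\Lambda\tau^q+1\le(240M+2\Lambda)\tau^q\le\Lambda^7\varepsilon\tau=\theta/\Lambda.$$

Here we used $q\ge1/2$ and (2). A union bound over the members finishes the proof. □

### C Proof of Lemma 5

Write $\sigma=\sigma_i\ge1$. Fix an interval $I'\subseteq I$ and a sign, and put

$$Y=\sup_h\ \pm\sum_{t\in I'}(\mathbf 1[t\in Z]-\pi)\,g_t(h).$$

Symmetrization, (S), and Jensen's inequality give $\mathbf E[Y]\le2\,\mathbf E[|Z|^r]\le2\sigma^r$.

We use the following inequality of Klein and Rio [12, Theorem 1.1]. Let $Y$ be the supremum of a countable family of sums of centered $[-1,1]$-valued functions of independent variables. If each sum has variance at most $v$, then for $x>0$,

$$\Pr[Y\ge\mathbf E[Y]+x]\le\exp\Big(-\frac{x^2}{2v+4\mathbf E[Y]+3x}\Big).$$

The loss vectors lie in a finite-dimensional cube, so we may pass to a countable dense subset. Taking $v=\sigma$ and $x=(\Lambda-2)\sigma^r$ gives

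$$\Pr[Y\ge\Lambda\sigma^r]\le\exp\Big(-\frac{(\Lambda-2)^2}{10+3\Lambda}\Big)\le e^{-\Lambda/4}.$$

The Chernoff bound also gives $\Pr[|Z|>\Lambda\sigma]\le e^{-\Lambda/4}$. Summing over intervals and signs, the failure probability is at most $3T^2e^{-\Lambda/4}\le T^{-30}$. □
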